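# A Short Proof of Self-Concordance for the Matrix $p$-Norm and Log-Exp Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Tunçel and Nemirovski constructed self-concordant barriers for $p$-norm and log-exp approximations of semidefinite packing and covering constraints. We derive their two main theorems from one elementary inequality, which carries a bound on the third derivative of a convex analytic function $\phi$ over to $\operatorname{Tr}\phi(y)$ at the cost of a factor 3. The same short argument handles positive powers, negative powers and the exponential. It gives explicit constants, and it extends the $p$-norm barrier from integers with $|p|\ge2$ to all real $p>1$ and $p<0$.

**Keywords:** self-concordant barriers, semidefinite programming, packing-covering problems, trace functions, divided differences

**AMS Subject Classification:** 90C51, 90C22, 90C25, 15A45

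## 1 Introduction

The iteration bound of a path-following method is governed by the parameter of the barrier that describes the feasible set. When there are very many constraints, it can therefore pay to alter the set slightly in exchange for a smaller parameter.

Consider the packing constraint $\mathcal A(x)\preceq I$ or the covering constraint $\mathcal A(x)\succeq I$. Here $x$ ranges over a cone $\mathbf K$, and $\mathcal A$ is a linear map that sends $\operatorname{int}\mathbf K$ to positive definite matrices of order $N$. The usual log-determinant term adds $N$ to the barrier parameter. Tunçel and Nemirovski [14] replaced the extreme eigenvalue of $\mathcal A(x)$ by one of the smooth functions

$$
\big(\operatorname{Tr}[\mathcal A(x)]^p\big)^{1/p},\qquad \frac1L\ln\operatorname{Tr}\exp\{L\mathcal A(x)\}.
$$

Their main results, Theorems 4.1 and 4.2 of [14], give barriers for the resulting sets. At a fixed accuracy, the parameters depend on $N$ only through $\ln^2N$.

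The difficulty lies in *compatibility*, that is, in bounding the third derivatives of these functions by the second. The appendix of [14] does this in two long computations. Divided differences are expanded into monomials, the terms are sorted by coincidences among their indices, and the resulting sums are estimated separately. The authors remark that shorter proofs along the same lines exist. We take a different route, with the following features:

- One estimate (Proposition 3.1) covers all cases. It needs only Taylor's formula and linear interpolation, and no expansion into monomials.
- The direction of differentiation is centered beforehand. The outer root or logarithm then contributes no cross terms.
- The constants are explicit, and $p$ need not be an integer.

The closest earlier argument is due to Heinävaara [5, Theorems 1.0.5 and 2.3.1]. To show that $\tau\mapsto\operatorname{Tr}\phi(y+\tau h)$ has a nonnegative third derivative when $\phi'''\ge0$ and $h\succeq0$, he writes this derivative, for $\phi(s)=s|s|$, as a weighted sum of terms $v^Thv$. Our formula (8) is an integrated form of his identity. What we add is that, when the middle factor $h$ is replaced by an affine function of $y$, the sum collapses to the integrand of the *second* derivative. The centering constants are those of [14], where they enter after the differentiation.

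Several other works are related. Matrix monotonicity and operator convexity give barriers for many trace functions [2, 3, 4]. They yield absolute compatibility constants, whereas here the constant must grow with $|p|$ (Remark 4.1). Peña and Sendov [11] transfer self-concordance itself from scalar functions to trace functions. Song and Zhang [12] bound third derivatives of trace powers along exponential curves. For the exponential alone, Li and Cevher [8, Lemma 2] state a bound whose constant is three times smaller than ours. Compatibility bounds can also be drawn from Stahl's theorem [13] and from tracial joint spectral measures [6], but these are much deeper than the statements sought. None of the results in this paragraph is used below.

Section 2 fixes the setting and recalls how compatibility produces a barrier. Section 3 proves the trace inequality, and Section 4 deduces both theorems. Two standard facts are proved in the appendix, so that the only result we take from interior-point theory is the Dikin ellipsoid property.

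## 2 Barriers and Compatibility

We write $D^rf(x)[h]$ for the $r$th derivative of $\tau\mapsto f(x+\tau h)$ at $\tau=0$. The real symmetric matrices of order $d$ form the space $\mathbb S^d$, and the positive definite ones form $\mathbb S^d_{++}$.

**Definition 2.1** *Let $G$ be a closed convex set with nonempty interior. A strictly convex $\mathcal C^3$ function $\Phi$ on $\operatorname{int}G$ is a $\vartheta$-self-concordant barrier ($\vartheta$-s.c.b.) for $G$ if it tends to $+\infty$ along every sequence converging to a boundary point of $G$ and, at all points and in all directions,*

$$
|D^3\Phi|\le2(D^2\Phi)^{3/2},\qquad (D\Phi)^2\le\vartheta\,D^2\Phi. \tag{1}
$$

The following data are fixed throughout:

- a closed convex cone $\mathbf K\subseteq\mathbb R^n$ with nonempty interior, and a $\vartheta_-$-s.c.b. $F_-$ for $\mathbf K$;
- linear maps $\mathcal A_i:\mathbb R^n\to\mathbb S^{\ell_i}$, $i\in\{1,\dots,m\}$, such that $\mathcal A_i(x)\succ0$ for $x\in\operatorname{int}\mathbf K$.

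We put $\mathcal A(x):=\operatorname{Diag}\{\mathcal A_1(x),\dots,\mathcal A_m(x)\}$ and $N:=\sum_i\ell_i$. By continuity $\mathcal A\succeq0$ on $\mathbf K$, so

$$
x\pm h\in\mathbf K\ \Rightarrow\ \pm\mathcal A(h)\preceq\mathcal A(x). \tag{2}
$$

We call a function $g$ *$\beta$-compatible at $x\in\operatorname{int}\mathbf K$* if

$$
x\pm h\in\mathbf K\ \Rightarrow\ |D^3g(x)[h]|\le3\beta\,|D^2g(x)[h]|. \tag{3}
$$

The next lemma is the scalar case of the composition rule of Nesterov and Nemirovski [10], [9, Theorem 9.1.1]. A proof is included in the appendix.

**Lemma 2.1** *Let $g$ be continuous and convex on $\mathbf K$ and $\mathcal C^3$ on $\operatorname{int}\mathbf K$. For $\beta\ge1$ put*

$$
\Phi(t,x):=-\ln(t-g(x))+\beta^2F_-(x),\qquad\vartheta:=1+\beta^2\vartheta_-.
$$

*(a) If $g$ is $\beta$-compatible at every $x\in\operatorname{int}\mathbf K$, then $\Phi$ is a $\vartheta$-s.c.b. for $\{(t,x)\in\mathbb R\times\mathbf K:g(x)\le t\}$.*

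*(b) If $g(0)<L$ and $g$ is $\beta$-compatible at every $x\in\operatorname{int}\mathbf K$ with $g(x)<L$, then $\Phi(L,\cdot)$ is a $\vartheta$-s.c.b. for*

$$
\{x\in\mathbf K:g(x)\le L\}=\operatorname{cl}\{x\in\operatorname{int}\mathbf K:g(x)\le L\}.
$$

## 3 From Scalar Functions to Trace Functions

Let $\phi$ be holomorphic in the right half-plane and real on $(0,\infty)$. Put $\psi:=\phi'$ and $F(y):=\operatorname{Tr}\phi(y)$ for $y\in\mathbb S^d_{++}$. Recall the divided differences

$$
\psi[a,b]=\frac{\psi(b)-\psi(a)}{b-a},\qquad\psi[a,b,c]=\frac{\psi[b,c]-\psi[a,b]}{c-a}.
$$

They are symmetric and extend continuously to coinciding arguments, with $\psi[a,a]=\psi'(a)$ and $\psi[a,a,a]=\psi''(a)/2$. At $y=\operatorname{Diag}\{y_1,\dots,y_d\}$, the classical Daleckii–Krein formulas (see [7] or the appendix) read

$$
D^2F(y)[h]=\sum_{i,j}\psi[y_i,y_j]\,h_{ij}^2,\qquad
D^3F(y)[h]=2\sum_{i,j,k}\psi[y_i,y_j,y_k]\,h_{ij}h_{jk}h_{ki}. \tag{4}
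$$

For $a\ne b$, let $u_{ab}$ be the uniform probability density on the segment between $a$ and $b$, so that $\psi[a,b]=\int u_{ab}\,\phi''$. Let $u_{aa}:=0$. We use the Peano kernel formula for second divided differences (see [1]) in the following form.

**Lemma 3.1** *Let $T(a;b,c):=\int|s-a|\,u_{ab}(s)\,u_{ac}(s)\,\psi''(s)\,ds$. If $a,b,c>0$ are not all equal, then*

$$
\psi[a,b,c]=T(a;b,c)+T(b;c,a)+T(c;a,b).
$$

**Proof.** Both sides are symmetric in $a,b,c$, and neither changes when an affine function is added to $\psi$. So assume that $a\le b\le c$ and $\psi(b)=\psi'(b)=0$. Taylor's formula gives $\psi(a)=\int_a^b(s-a)\psi''(s)\,ds$ and $\psi(c)=\int_b^c(c-s)\psi''(s)\,ds$. Hence

$$
T(a;b,c)=-\frac{\psi[a,b]}{c-a},\qquad T(b;c,a)=0,\qquad T(c;a,b)=\frac{\psi[b,c]}{c-a}.
$$

These equalities also hold when $a=b$ or $b=c$, since $\psi[b,b]=0$. Their sum is the claim. $\square$

**Proposition 3.1** *Let $\phi$ as above be convex on $(0,\infty)$. Suppose that an affine function $w$ and a number $\kappa\ge0$ satisfy*

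$$
w(s)\,|\phi'''(s)|\le\kappa\,\phi''(s)\qquad\forall s>0. \tag{5}
$$

*Then $F$ is convex, and*

$$
y\succ0,\ \pm h\preceq w(y)\ \Rightarrow\ |D^3F(y)[h]|\le3\kappa\,D^2F(y)[h]. \tag{6}
$$

**Proof.** $1^0$. Let $y\succ0$ and $h\in\mathbb S^d$. In each eigenspace of $y$, choose an orthonormal basis that diagonalizes the quadratic form of $h$ on that eigenspace. Then $y=\operatorname{Diag}\{y_i\}$, and $h_{ij}=0$ whenever $i\ne j$ and $y_i=y_j$. Write $u_{ij}:=u_{y_iy_j}$. By (4),

$$
D^2F(y)[h]=\sum_i\phi''(y_i)h_{ii}^2+\int\phi''(s)\sum_{i,j}h_{ij}^2u_{ij}(s)\,ds. \tag{7}
$$

In particular, $F$ is convex.

In the third derivative, the triples with $y_i=y_j=y_k$ contribute $\sum_i\phi'''(y_i)h_{ii}^3$. We apply Lemma 3.1 to the other triples. Its three terms give equal sums, because $h_{ij}h_{jk}h_{ki}$ is cyclically symmetric. If $v_i(s)$ denotes the vector whose $j$th coordinate is $h_{ij}u_{ij}(s)$, the result is

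$$
D^3F(y)[h]=\sum_i\phi'''(y_i)h_{ii}^3+6\int\phi'''(s)\sum_i|s-y_i|\;v_i(s)^Th\,v_i(s)\,ds. \tag{8}
$$

$2^0$. Now let $\pm h\preceq w(y)$, so that $|v^Thv|\le\sum_jw(y_j)v_j^2$ for every vector $v$. Since $w$ is affine, it equals its linear interpolant:

$$
u_{ij}(s)\big(|s-y_i|\,w(y_j)+|s-y_j|\,w(y_i)\big)=w(s)\qquad\text{whenever }u_{ij}(s)\ne0.
$$

Pairing $(i,j)$ with $(j,i)$, we obtain

$$
\sum_i|s-y_i|\,\big|v_i(s)^Th\,v_i(s)\big|\le\sum_{i,j}h_{ij}^2u_{ij}^2(s)\,|s-y_i|\,w(y_j)=\frac{w(s)}2\sum_{i,j}h_{ij}^2u_{ij}(s).
$$

By (5), the integral term of (8) is therefore at most $3\kappa$ times the integral term of (7) in absolute value. Since $|h_{ii}|\le w(y_i)$, the first sum of (8) is likewise at most $\kappa$ times the first sum of (7). This proves (6). $\blacksquare$

We shall apply this to functions $f=\chi\circ F$ with $\chi$ smooth, and only in directions $\bar h$ along which $F$ is stationary. For these, the chain rule reduces to

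$$
DF(y)[\bar h]=0\ \Rightarrow\ D^rf(y)[\bar h]=\chi'(F(y))\,D^rF(y)[\bar h],\qquad r\in\{1,2,3\}, \tag{9}
$$

because every other term contains the factor $DF(y)[\bar h]$.

## 4 Semidefinite Packing and Covering Constraints

### 4.1 The $\|\cdot\|_p$-construction

#### 4.1.1 Compatibility

**Proposition 4.1** *Let $p\in\mathbb R\setminus\{0,1\}$ and $f(y):=(\operatorname{Tr}y^p)^{1/p}$ on $\mathbb S^d_{++}$. Then $f$ is convex for $p>1$ and concave for $p<1$, and*

$$
y\succ0,\ \pm h\preceq y\ \Rightarrow\ |D^3f(y)[h]|\le(6|p-2|+3)\,|D^2f(y)[h]|.
$$

**Proof.** Take $\phi(s):=s^p/(p(p-1))$, so that $\phi''(s)=s^{p-2}$. Then $f=\chi\circ F$, where $\chi'(F)=f/(pF)$ has the sign of $p-1$. For $y\succ0$ and any $h$, put

$$
\mu:=\frac{\operatorname{Tr}(y^{p-1}h)}{\operatorname{Tr}y^p},\qquad\bar h:=h-\mu y,\qquad f_r:=D^rf(y)[\bar h].
$$

We have $DF(y)[\bar h]=0$, so (9) applies and $f_1=0$. By homogeneity,

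$$
f(y+\tau h)=(1+\mu\tau)\,f\Big(y+\frac{\tau}{1+\mu\tau}\bar h\Big)=(1+\mu\tau)f(y)+\frac{f_2\,\tau^2}{2(1+\mu\tau)}+\frac{f_3\,\tau^3}6+O(\tau^4).
$$

Thus

$$
D^2f(y)[h]=f_2,\qquad D^3f(y)[h]=f_3-3\mu f_2. \tag{10}
$$

Since $F$ is convex, (9) gives $(p-1)f_2\ge0$. This is the asserted convexity or concavity.

If $\pm h\preceq y$, then $|\mu|\le1$ and $\pm\bar h\preceq2y$. Condition (5) holds with $w(s)=2s$ and $\kappa=2|p-2|$. Hence $|f_3|\le6|p-2|\,|f_2|$ by (6) and (9), and (10) completes the proof. $\blacksquare$

**Remark 4.1** Linear growth in $|p|$ cannot be avoided. For $y=\operatorname{Diag}\{\epsilon^{1/p},1\}$ and $h=\operatorname{Diag}\{\epsilon^{1/p},-1\}$ we have

$$
f(y+\tau h)=1-\tau+\tfrac\epsilon p(1+\tau)^p(1-\tau)^{1-p}+O(\epsilon^2),
$$

uniformly for small complex $\tau$. So $D^3f(y)[h]/D^2f(y)[h]\to2p-1$ as $\epsilon\to0^+$.

#### 4.1.2 The $\|\cdot\|_p$-barrier

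Let $g(x):=(\operatorname{Tr}[\mathcal A(x)]^p)^{1/p}$ on $\operatorname{int}\mathbf K$, and let $\theta:=N^{1/p}$. A sum of $N$ positive terms lies between its largest term and $N$ times that term. With $\lambda_{\max}$ and $\lambda_{\min}$ the extreme eigenvalues of $\mathcal A(x)$, this gives

$$
\lambda_{\max}\le g(x)\le\theta\lambda_{\max}\quad(p>1),\qquad\theta\lambda_{\min}\le g(x)\le\lambda_{\min}\quad(p<0). \tag{11}
$$

We extend $g$ continuously to $\mathbf K$. For $p<0$ this means $g(x)=0$ when $\mathcal A(x)$ is singular. Then (11) holds on all of $\mathbf K$.

**Theorem 4.1** *For the data of Section 2, let $p>1$ or $p<0$ be real, let $\beta\ge2|p-2|+1$, and put $\vartheta:=1+\beta^2\vartheta_-$. Then $g$ is $\beta$-compatible at every point of $\operatorname{int}\mathbf K$. Furthermore:*

*(i) If $p>1$, then $g$ is convex, and $-\ln(t-g(x))+\beta^2F_-(x)$ is a $\vartheta$-s.c.b. for the cone $\mathbf K(p):=\{(t,x)\in\mathbb R_+\times\mathbf K:g(x)\le t\}$. This cone satisfies*

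$$
\mathbf M_\theta\subseteq\mathbf K(p)\subseteq\mathbf M_1,\qquad\mathbf M_r:=\{(t,x):x\in\mathbf K,\ \mathcal A_i(x)\preceq\tfrac trI\ \ \forall i\}.
$$

*(ii) If $p<0$, then $g$ is concave, and $-\ln(g(x)-t)+\beta^2F_-(x)$ is a $\vartheta$-s.c.b. for the cone $\mathbf K(p):=\{(t,x)\in\mathbb R\times\mathbf K:g(x)\ge t\}$. This cone satisfies*

$$
\mathbf N_\theta\subseteq\mathbf K(p)\subseteq\mathbf N_1,\qquad\mathbf N_r:=\{(t,x):x\in\mathbf K,\ \mathcal A_i(x)\succeq\tfrac trI\ \ \forall i\}.
$$

**Proof.** We have $D^rg(x)[h]=D^rf(\mathcal A(x))[\mathcal A(h)]$. So Proposition 4.1 and (2) give compatibility, together with convexity or concavity. Lemma 2.1(a) gives the barriers; in case (ii) it is applied to $-g$, with $t$ replaced by $-t$. The inclusions follow from (11). $\blacksquare$

For $|p|\ge2$ one may take $\beta=5|p|$. For integer $p$ this is Theorem 4.1 of [14], with $\vartheta=1+25p^2\vartheta_-$.

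### 4.2 The log-exp construction

#### 4.2.1 Compatibility

**Proposition 4.2** *The function $f(y):=\ln\operatorname{Tr}\exp\{y\}$ is convex on $\mathbb S^d_{++}$, and*

$$
y\succ0,\ \pm h\preceq LI\ \Rightarrow\ |D^3f(y)[h]|\le6L\,D^2f(y)[h].
$$

**Proof.** Take $\phi(s):=e^s$ and $\chi:=\ln$. For $y\succ0$ and any $h$, put

$$
\mu:=\frac{\operatorname{Tr}(\exp\{y\}h)}{\operatorname{Tr}\exp\{y\}},\qquad\bar h:=h-\mu I.
$$

Then $DF(y)[\bar h]=0$ and $f(y+\tau h)=\mu\tau+f(y+\tau\bar h)$. By (9),

$$
D^rf(y)[h]=D^rF(y)[\bar h]/F(y),\qquad r\in\{2,3\},
$$

so $f$ is convex. If $\pm h\preceq LI$, then $|\mu|\le L$ and $\pm\bar h\preceq2LI$. Now apply (6) with $w\equiv2L$ and $\kappa=2L$. $\blacksquare$

#### 4.2.2 The log-exp barrier

**Theorem 4.2** *For the data of Section 2, let $L>\ln N$ and $g(x):=\ln\operatorname{Tr}\exp\{L\mathcal A(x)\}$. Then $g$ is convex on $\mathbf K$, and*

$$
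x\in\operatorname{int}\mathbf K,\ x\pm h\in\mathbf K,\ g(x)\le L\ \Rightarrow\ |D^3g(x)[h]|\le6L\,D^2g(x)[h]. \tag{12}
$$

*For every $\beta\ge\max\{1,2L\}$, the function $-\ln(L-g(x))+\beta^2F_-(x)$ is a $(1+\beta^2\vartheta_-)$-s.c.b. for*

$$
\mathbf K(L):=\operatorname{cl}\{x\in\operatorname{int}\mathbf K:g(x)\le L\}.
$$

*If also $\delta\in(0,1)$ and $L\ge\ln(N)/\delta$, then*

$$
\{x\in\mathbf K:\mathcal A_i(x)\preceq(1-\delta)I\ \ \forall i\}\subseteq\mathbf K(L)\subseteq\{x\in\mathbf K:\mathcal A_i(x)\preceq I\ \ \forall i\}.
$$

**Proof.** As in (11),

$$
L\lambda_{\max}\le g(x)\le L\lambda_{\max}+\ln N. \tag{13}
$$

Under the premise of (12), relations (2) and (13) give $\pm L\mathcal A(h)\preceq L\mathcal A(x)\preceq LI$. Since $g(x)=f(L\mathcal A(x))$, Proposition 4.2 yields (12) and the convexity of $g$. We have $g(0)=\ln N<L$, so Lemma 2.1(b) gives the barrier and shows that $\mathbf K(L)=\{x\in\mathbf K:g(x)\le L\}$. The inclusions then follow from (13). $\blacksquare$

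If $N\ge2$, then $2L>2\ln2>1$, and $\beta=2L$ gives Theorem 4.2 of [14] with $\vartheta=1+4L^2\vartheta_-$. The same holds for $N=1$ and $L\ge\frac12$. For $N=1$ and small $L$, the coefficient $O(1)L^2$ in [14] has to be read as being at least 1. Indeed, for $\mathbf K=\mathbb R_+$ and $\mathcal A(x)=x$, the function $-\ln(L-Lx)-\beta^2\ln x$ violates (1) near $0$ when $0<\beta<1$.

## 5 Conclusion and Future Work

Both barriers rest on Proposition 3.1. The particular function enters only through the scalar inequality (5) and a symmetry, which is scaling for powers and translation for the exponential. Two questions remain:

1. What is the best constant in (6)? If the factor 3 could be replaced by 1, Propositions 4.1 and 4.2 would give the constants $2|p-2|+3$ and $2L$ obtained in [14] for linear constraints.
2. Is there a counterpart of (8) for the eigenvalues of hyperbolic polynomials? It would bear on the extension to hyperbolic cones proposed in [14].

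## APPENDIX

Both arguments below are standard and are given for completeness.

**Proof of (4).** Let $R_\tau:=(zI-y-\tau h)^{-1}$, and integrate over a contour in the right half-plane that surrounds the spectrum of $y$. For small $\tau$ we have $F(y+\tau h)=\frac1{2\pi\mathrm i}\oint\phi(z)\operatorname{Tr}R_\tau\,dz$. Since $\partial_\tau\operatorname{Tr}R_\tau=-\partial_z\operatorname{Tr}(hR_\tau)$, integration by parts and the geometric series give

$$
\frac d{d\tau}F(y+\tau h)=\frac1{2\pi\mathrm i}\oint\psi(z)\operatorname{Tr}(hR_\tau)\,dz=\sum_{r\ge1}\frac{\tau^{r-1}}{2\pi\mathrm i}\oint\psi(z)\operatorname{Tr}\big((hR_0)^r\big)\,dz.
$$

By the residue theorem, $\frac1{2\pi\mathrm i}\oint\psi(z)\prod_{\nu=1}^r(z-a_\nu)^{-1}dz=\psi[a_1,\dots,a_r]$ for points $a_\nu$ inside the contour. The term $r=1$ gives $DF(y)[h]=\operatorname{Tr}(\psi(y)h)$, and the terms $r=2,3$ give (4). $\blacksquare$

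**Proof of Lemma 2.1.** $1^0$. Fix a point $x$ at which (3) holds, a number $t>g(x)$, and a direction $(\eta,h)$. Put $\rho:=(D^2F_-(x)[h])^{1/2}$. The Dikin ellipsoid property [10, Theorem 2.1.1] says that $x+e\in\operatorname{int}\mathbf K$ whenever $D^2F_-(x)[e]<1$. Applying (3) to $h/\rho'$ and letting $\rho'\downarrow\rho$, we get

$$
|D^3g(x)[h]|\le3\beta\rho\,D^2g(x)[h].
$$

Set

$$
a:=\frac{Dg(x)[h]-\eta}{t-g(x)},\qquad b:=\frac{D^2g(x)[h]}{t-g(x)}\ge0,\qquad c:=\beta\rho,\qquad\sigma:=|a|+c.
$$

In the direction $(\eta,h)$ we have $S:=D^2\Phi=a^2+b+c^2$. By the Cauchy–Schwarz inequality,

$$
|D\Phi|\le|a|+\beta\sqrt{\vartheta_-}\,c\le\sqrt{\vartheta S}.
$$

Using $\beta\ge1$, we also have

$$
|D^3\Phi|=\Big|2a^3+3ab+\frac{D^3g(x)[h]}{t-g(x)}+\beta^2D^3F_-(x)[h]\Big|\le2|a|^3+3\sigma b+2c^3=3\sigma S-\sigma^3\le2S^{3/2}.
$$

The last step is the inequality $(\sigma-\sqrt S)^2(\sigma+2\sqrt S)\ge0$. This proves (1) in case (a). Taking $t=L$ and $\eta=0$ proves it in case (b).

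$2^0$. In case (a), the interior of the set is given by $x\in\operatorname{int}\mathbf K$ and $g(x)<t$. In case (b), continuity provides a point $x_0\in\operatorname{int}\mathbf K$ with $g(x_0)<L$. Convexity along segments from $x_0$ then shows that $\{x\in\operatorname{int}\mathbf K:g(x)<L\}$ is the interior of $\{x\in\mathbf K:g(x)\le L\}$ and is dense in it.

Both summands of $\Phi$ are convex. The second is strictly convex on segments where $x$ varies, and the first on segments where only $t$ varies. Hence $\Phi$ is strictly convex. Along a sequence converging to a boundary point, both summands are bounded below by convexity. The second tends to $+\infty$ if the limit of $x$ lies on $\partial\mathbf K$, and the first does so otherwise. $\blacksquare$
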